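\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par\medskip}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}

\title{On the Minimal Sampling Rate for Cooperative Robust Output Regulation of a Class of Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how often the followers of a linear multi-agent system must sample their summed relative outputs to achieve cooperative robust output regulation with a transient gain independent of the network size. The followers are single-input single-output, have a common relative degree, and satisfy the classical regulator conditions on an arbitrary compact parameter set. The exosystem is known and neutrally stable. The network belongs to a known family with a uniform resolvent bound, and enters through one number $g$, the Green's function of the family's spectrum at the origin. Let $p_1\geq p_2\geq\cdots$ be the worst-case real parts of the unstable poles. We first show that every average rate above $(p_1+p_2+\cdots)/g$ suffices for followers with distinct labels and a common clock. Then, for two families of undirected and directed networks of unbounded size, we show that no deterministic causal control law, even a nonlinear self-triggered one, works below $p_1/g$. On these families the critical rate is therefore exactly $p_1/g$ if each follower has at most one unstable pole, however large the uncertainty. Finally, for identical linear control laws and in the limit of small uncertainty in the dynamics, the critical rate is the sum of the unstable poles divided by $g$, and periodic sampling approaches it.
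\end{abstract}

\section{Introduction}

Event-triggered control is meant to save communication, yet a triggering mechanism may itself consume a great deal of it. In \cite{LH}, the cooperative robust practical output regulation problem for uncertain minimum-phase followers was solved by an event-triggered version of the distributed internal model design of \cite{SH}. The mechanism there watches the neighbors' outputs at all times, and \cite{LH} asked how sampling could replace this continuous communication. Sampled schemes have since been given for related problems. Reference \cite{Zheng} studied periodic event-triggered cooperative output regulation, \cite{Wang} studied time- and event-triggered distributed observers, and \cite{Scheres} studied periodic event-triggered control of nonlinear agents. These works bound the sampling period for a particular design.

In this paper, we ask how many samples the problem itself requires. As in \cite{LH}, each follower measures only one weighted sum of relative outputs. Every evaluation of this sum counts as a sample, including an evaluation made only to test a triggering condition.

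The closest results concern discrete-time consensus. In \cite{YX}, single-input agents on an undirected graph with Laplacian condition number $\kappa$ were shown to be consensusable by a common static state feedback if and only if the product of the moduli of their unstable poles is below $(\kappa+1)/(\kappa-1)$. Reference \cite{Gu} relaxed this condition by a dynamic filter, and \cite{Qi} treated dynamic output feedback by gain margin optimization in the manner of \cite{KT}. Sufficient conditions for discrete-time robust cooperative output regulation were recently given in \cite{GS}. All of these concern linear time-invariant control laws on a fixed time grid.

Compared with these results, this paper has three new features. First, our lower bound holds for all deterministic causal control laws, which may be nonlinear, adaptive, self-triggered and different for different followers (Theorem~\ref{Th2}). It applies to two families of networks of unbounded size, when the transient gain may not grow with the size. Second, an arbitrary compact set of uncertain dynamics is handled at a rate that depends on the set only through its unstable poles (Theorem~\ref{Th1}). This covers the plants and digraphs of \cite{LH} and answers the question raised there, for followers with labels and a common clock. The two bounds coincide when each follower has at most one unstable pole. For undirected networks with spectrum in $[\alpha,\beta]$, the critical rate is then
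\[
 p_1\Big/\ln\frac{\sqrt{\beta}+\sqrt{\alpha}}{\sqrt{\beta}-\sqrt{\alpha}},
\]
where $p_1$ is the largest admissible unstable pole. Third, for identical linear time-varying control laws and small uncertainty in the dynamics, we find the critical rate for any number of unstable poles and for complex spectra (Theorem~\ref{Th3}). For nonlinear laws and several unstable poles, our bounds may differ by a factor up to the number of those poles, and we do not close this gap.

Several ingredients are borrowed. Residual polynomials and their link with Green's functions are classical in iterative linear algebra \cite{DTT}. Shaping the input between samples follows \cite{Kab}, and estimation by fast probing is in the spirit of \cite{Miller}. Dividing a budget among unstable modes is the idea behind data-rate theorems \cite{TM}. The path in our lower bound is adapted from oracle bounds in optimization \cite{Nes,Scaman}, and our determinant argument extends the one in \cite{YX}.

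The following notation is used. The symbol $\col(\cdot)$ stacks vectors, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\ee$ is Euler's number, and $D=d/dt$. A pole is called unstable if its real part is positive. Poles are counted with multiplicity.

\section{Problem formulation and preliminaries}

The followers and the exosystem are
\begin{equation}\label{plant}
\begin{split}
&\dot x_i=A(w_i)x_i+Bb_iu_i+E(w_i)v,\quad y_i=Cx_i,\quad i=1,\dots,N,\\
&\dot v=Sv,\quad y_0=Fv,
\end{split}
\end{equation}
where $x_i\in\R^n$ and $u_i,y_i\in\R$. The regulated errors are $e_i=y_i-y_0$. The gains $b_i>0$ are unknown, $F$ is unknown in a bounded set, and each $w_i$ is unknown in a compact set $\W$ on which $A$ and $E$ are continuous. The relative degree $r$ is common, that is, $CA(w)^kB=0$ for $k<r-1$ and $CA(w)^{r-1}B=1$.

A digraph on the nodes $0,\dots,N$ with weights $\bar a_{ij}\geq0$ defines the virtual outputs $e_{vi}=\sum_{j=0}^N\bar a_{ij}(y_i-y_j)$. Thus $e_v=He$, where $h_{ii}=\sum_{j\neq i}\bar a_{ij}$ and $h_{ij}=-\bar a_{ij}$ for $i\neq j$. Put
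\[
L=\operatorname{diag}(b_1,\dots,b_N)H.
\]
The designer knows only that $L$ belongs to a family $\mathcal L$ of such matrices, possibly of different sizes.

A \emph{control law} gives each follower a deterministic rule. From the samples $e_{vi}(t_1^i),\dots,e_{vi}(t_k^i)$ taken so far, the rule determines the next sampling instant $t_{k+1}^i\in(t_k^i,\infty]$ and a locally bounded input on $[t_k^i,t_{k+1}^i)$. It also specifies $t_1^i\geq0$ and the input before $t_1^i$. The rule may depend on $i$, $N$ and the problem data, but not on the actual graph or parameters. Let $k_i(t)$ be the number of samples that follower $i$ takes in $[0,t)$.

\begin{Problem}\label{P}
Given $R>0$, find constants $\gamma,k_0$ and, for each $N$, a control law such that, for all $L\in\mathcal L$ of size $N$, all admissible parameters, all $x(0)$ and $v(0)$, and all $t\geq0$,
\begin{description}
\item[a)] $\|x(t)\|\leq\gamma\,(\|x(0)\|+\sqrt N\|v(0)\|)$;
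\item[b)] $\lim_{s\to\infty}e(s)=0$;
\item[c)] $k_i(t)\leq Rt+k_0$ for $i=1,\dots,N$.
\end{description}
\end{Problem}

The \emph{critical rate} $R^*$ is the infimum of the rates $R$ for which Problem~\ref{P} is solvable.

\begin{Remark}
It is essential that $\gamma$ and $k_0$ do not depend on $N$. The factor $\sqrt N$ appears because $v$ acts on every follower. Changes of $u_i$ between samples need no communication and are not counted. Piecewise constant inputs, as used in \cite{LH}, are treated in Proposition~\ref{Prop}.
\end{Remark}

Let $\Lambda$ be the closure of the set of eigenvalues of all $L\in\mathcal L$. We impose three assumptions.

\begin{Assumption}\label{A1}
The matrix $S$ is known and diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.
\end{Assumption}

\begin{Assumption}\label{A2}
For each $w\in\W$, $(A(w),B)$ is stabilizable, $(C,A(w))$ is detectable, and
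$\left[\begin{smallmatrix}A(w)-sI&B\\ C&0\end{smallmatrix}\right]$ is nonsingular at every eigenvalue $s$ of $S$.
\end{Assumption}

\begin{Assumption}\label{A3}
The set $\Lambda$ lies in the open right half plane, $\sup_{\mathcal L}\|L\|<\infty$, and $\sup_{\mathcal L}\|(zI-L)^{-1}\|<\infty$ for each $z\notin\Lambda$.
\end{Assumption}

\begin{Remark}\label{Rfam}
Minimum-phase followers in normal form satisfy Assumption~\ref{A2}. Assumption~\ref{A3} holds for finitely many digraphs with a spanning tree rooted at node $0$ and gains in a compact subset of $(0,\infty)$, since $\mathcal L$ is then a compact set of nonsingular M-matrices. This is the setting of \cite{LH}. It also holds for the following two families, in which $N$ is arbitrary.
\begin{itemize}
\item The family $\mathcal U$ consists of all $L$ with $H$ symmetric, gains in a fixed compact subset of $(0,\infty)$ containing $1$, and spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$. Each $L$ is symmetrized by a diagonal matrix of bounded condition number, and $\Lambda=[\alpha,\beta]$.
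\item The family $\mathcal D$ consists of all $L$ with $\|I-L\|\leq\rho$, where $0<\rho<1$. Directed cycles show that $\Lambda$ is the whole disc $|\lambda-1|\leq\rho$.
\end{itemize}
\end{Remark}

Order the eigenvalues of $A(w)$ by decreasing real part. Let $p_j(w)$ be the real part of the $j$th one if this is positive, and let $p_j(w)=0$ otherwise or if $j>n$. Define
\[
h(w)=\sum_jp_j(w),\qquad p_j=\max_{w\in\W}p_j(w),\qquad \bar h=\sum_jp_j .
\]
Thus $h(w)$ is the sum of the unstable poles of $A(w)$.

\section{The existing results}

In this section, we recall the internal model construction and the facts on residual polynomials that will be needed.

Every control law constructed below is positively homogeneous: multiplying the samples of a follower by a positive number multiplies its input by that number. Hence $b_iu_i$ is the input that the rule produces from the samples of $b_ie_{vi}=(Le)_i$. In analyzing these laws we may and do assume that $b_i=1$ and $e_v=Le$.

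Let $\Phi\in\R^{l\times l}$ be the companion matrix of the minimal polynomial of $S$, with ones on its superdiagonal, and let $\Gamma=[1\ 0\ \cdots\ 0]$. We use the internal model
\begin{equation}\label{im}
u_i=\Gamma\eta_i+\nu_i^0,\qquad \dot\eta_i=\Phi\eta_i+\nu_i^1,\qquad \eta_i(0)=0,
\end{equation}
with new input $\nu_i=\col(\nu_i^0,\nu_i^1)$. By Assumption~\ref{A2}, the regulator equations $X_iS=A(w_i)X_i+BU_i+E(w_i)$, $CX_i=F$ have a unique solution, which is continuous in $(w_i,F)$ \cite[Chapter~1]{Huang}. Put $\Upsilon_i=\col(U_i,U_iS,\dots,U_iS^{l-1})$ and $\chi_i=\col(x_i-X_iv,\eta_i-\Upsilon_iv)$. This gives the augmented system
\begin{equation}\label{aug}
\dot\chi_i=\mathcal A(w_i)\chi_i+\mathcal B\nu_i,\qquad e_i=\mathcal C\chi_i,
\end{equation}
of order $d=n+l$, where
$\mathcal A=\left[\begin{smallmatrix}A&B\Gamma\\0&\Phi\end{smallmatrix}\right]$,
$\mathcal B=\left[\begin{smallmatrix}B&0\\0&I\end{smallmatrix}\right]$ and $\mathcal C=[C\ 0]$.
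By the Popov--Belevitch--Hautus (PBH) test and Assumption~\ref{A2}, it is stabilizable and detectable. By Assumption~\ref{A1}, properties a) and b) follow once
\begin{equation}\label{exp}
\|\chi(t)\|\leq c\,\ee^{-t/c}\|\chi(0)\|
\end{equation}
holds with $c$ independent of $N$, $L$ and the parameters.

We will also use the fact that any reachable state can be reached on any interval by a piecewise constant input depending linearly on that state. Indeed, such inputs reach a dense subspace of the reachable space, and hence all of it.

Next, let $\theta_m$ be the least value of $\max_\Lambda|q|$ over real polynomials $q$ with $q(0)=1$ and $\deg q\leq m$, and define
\begin{equation}\label{g}
g=\sup_{m\geq1}\frac1m\ln\frac1{\theta_m}\in(0,\infty].
\end{equation}
Positivity follows by taking $q(\lambda)=1-c\lambda$ with $c>0$ small. We set $1/\infty=0$. When $\Lambda$ has positive capacity, $g$ is the value at $0$ of the Green's function of the exterior of $\Lambda$ with pole at infinity \cite{DTT}. We need only \eqref{g} and the classical values
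\begin{equation}\label{gval}
g=\ln\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}\ \text{ for }\mathcal U,\qquad
g=\ln\frac1\rho\ \text{ for }\mathcal D .
\end{equation}

\begin{Lemma}\label{Lpoly}
Under Assumption~\ref{A3}, for each $g'\in(0,g)$ there is $m_0$ with the following property. For every $s>0$, some real polynomial $q$ satisfies $q(0)=1$, $\deg q\leq s/g'+m_0$, and $\|q(L)\|\leq\ee^{-s}$ for all $L\in\mathcal L$.
\end{Lemma}
\begin{Proof}
Choose $m$ and $q_0$ with $q_0(0)=1$, $\deg q_0\leq m$ and $\max_\Lambda|q_0|<\ee^{-mg'}$. Surround $\Lambda$ by a finite system of contours on which this inequality still holds. By Assumption~\ref{A3}, the Neumann series and compactness, the resolvents of all $L\in\mathcal L$ are uniformly bounded on the contours. Cauchy's formula gives $\|q_0(L)^j\|\leq c\,\ee^{-jmg'}$ for some $c\geq1$ and all $j$. Take $q=q_0^j$ with $j=\lceil(s+\ln c)/(mg')\rceil$.
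\end{Proof}

\section{Main results}

In this section, we first construct a control law for every rate above $\bar h/g$, and then prove the lower bounds.

The law divides time into frames of length $T$. At the start of a frame, the followers recover their own errors and the derivatives of these errors by an iterative method, in which one multiplication by $L$ costs one sample. They then cancel the motion they have found. The $j$th unknown is computed only to the accuracy required by the $j$th fastest mode.

Let $\mathcal O(w)$ be the observability matrix of \eqref{aug}, and put $Y_i=\mathcal O(w_i)\chi_i$. When $\nu_i=0$, we have $Y_i=\col(e_i,De_i,\dots,D^{d-1}e_i)$. In general,
\begin{equation}\label{Y}
\dot Y_i=K(w_i)Y_i+\mathcal O(w_i)\mathcal B\nu_i,
\end{equation}
where $K(w)$ is the companion matrix of the characteristic polynomial of $\mathcal A(w)$. Let $M(w)\in\R^{2n}$ have the entries $M_j(w)=CA(w)^{j-1}B$. These Markov parameters determine the transfer function of the follower, and hence the transfer matrix of \eqref{aug}.

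For $T>2$, a \emph{design} consists of row vectors $f_j\in\R^{1\times(j-1)}$, $j=1,\dots,d$, and a linear map from $y\in\R^d$ to piecewise constant inputs supported in $[T-1,T]$. The row $f_j$ will predict the $j$th entry of $Y_i$ from the preceding entries. For $w_i=w$, write the forced response of \eqref{Y} to the input, at time $T$, as $-\ee^{K(w)T}G(w)y$. Given $c_0,\delta>0$, put $c_T=c_0(1+T)^d$. The design is \emph{valid for $w$} if, for all $j$, we have $\|f_j\|<c_0$, $\|G(w)\|<c_0$ and
\begin{align}
\big\|[-f_j\ \ 1\ \ 0\cdots0]\,\ee^{K(w)T}\big\|&<c_T\,\ee^{p_jT},\label{v1}\\
\big\|(I-G(w))\,\ee^{K(w)T}\big\|&<c_T\,\ee^{-\delta T}.\label{v2}
\end{align}

\begin{Lemma}\label{Ldes}
Under Assumptions \ref{A1} and \ref{A2}, there are $c_0,\delta>0$ with the following property. For each $T>2$, there are a finite list of designs, a number $\ell>0$, and a map from $\R^{2n}$ to the list, such that the design assigned to $\hat M$ is valid for every $w\in\W$ with $\|\hat M-M(w)\|<\ell$.
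\end{Lemma}
\begin{Proof}
The pairs $(w,\mu)$ at which a PBH test for \eqref{aug} fails form a compact set on which $\re\mu<0$. Choose $\delta>0$ so that $\re\mu<-\delta$ on this set.

Fix $w_0$. Let $\mu_1,\dots,\mu_{d^+}$ be the eigenvalues of $\mathcal A(w_0)$ with real part at least $-\delta$, in order of decreasing real part, and let $\pi^+(s)=\prod_{k\leq d^+}(s-\mu_k)$. By the choice of $\delta$, they are determined by the transfer matrix. They are therefore the same for all $w$ in $\W_0=\{w:M(w)=M(w_0)\}$. Define monic polynomials of degree $j-1$ by
\[
\pi_j(s)=\prod_{k<j}(s-\mu_k)\quad(j\leq d^+),\qquad
\pi_j(s)=s^{j-1-d^+}\pi^+(s)\quad(j>d^+).
\]
Let $[-f_j\ 1]$ list the real parts of the coefficients of $\pi_j$ in ascending order.

Take $w\in\W_0$ and $z\in\R^d$, and let $\phi(t)$ be the first entry of $\ee^{K(w)t}z$. The function $\pi_j(D)\phi$ is annihilated by a product of at most $d$ factors $D-\mu$, where each $\mu$ is an eigenvalue of $\mathcal A(w)$ with $\re\mu\leq p_j$. If $j>d^+$, we can even take $\re\mu<-\delta$. Solving these first-order equations in turn gives
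\begin{equation}\label{casc}
|\pi_j(D)\phi(T)|\leq c(1+T)^d\|z\|\cdot
\begin{cases}\ee^{p_jT},&j\leq d^+,\\ \ee^{-\delta T},&j>d^+.\end{cases}
\end{equation}
All eigenvalues are bounded on $\W$, so $c$ is independent of $T$, $w_0$ and $w$. Taking real parts gives a bound of the form \eqref{v1}.

For $y\in\R^d$, let $\hat\phi$ solve $\pi^+(D)\hat\phi=0$ with the first $d^+$ entries of $y$ as initial data. The spectral subspace of $\mathcal A(w_0)$ for the roots of $\pi^+$ is reachable and observable, and has dimension $d^+$. Hence some piecewise constant input on $[T-1,T]$, linear in $y$, has forced output $-\hat\phi(t)$ for $t\geq T$. This completes the design. The forced output is the same for every $w\in\W_0$, so that
\[
G(w)y=\col\big(\hat\phi(0),\dots,D^{d-1}\hat\phi(0)\big).
\]
In particular, $G(w)$ is bounded independently of $T$ and $w_0$. The first $d^+$ entries of $(I-G(w))y$ vanish, and $[-f_j\ 1\ 0\cdots0]G(w)=0$ for $j>d^+$. The remaining entries therefore solve a unit triangular system with bounded coefficients and right-hand sides $[-f_j\ 1\ 0\cdots0]y$, $j>d^+$. With $y=\ee^{K(w)T}z$, \eqref{casc} gives a bound of the form \eqref{v2}. Thus, for a large $c_0$ independent of $T$ and $w_0$, the design is valid on $\W_0$.

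Now fix $T$. Validity is an open condition on $w$. By compactness, there is $\ell(w_0)>0$ such that the design is valid whenever $\|M(w)-M(w_0)\|<3\ell(w_0)$. Cover $M(\W)$ by finitely many open balls with centers $M(w_0)$ and radii $\ell(w_0)$, and let $\ell$ be the least of these radii. Assign to $\hat M$ the first of their designs for which $\|\hat M-M(w_0)\|<2\ell(w_0)$, or the first design if there is none. The triangle inequality gives the claim.
\end{Proof}

The control law uses two subroutines and a small parameter $\Delta>0$. We shift the current frame to $[0,T)$, and set $\nu_i=0$ wherever it is not specified.

\smallskip\noindent\emph{Product.} Fix a piecewise constant $\psi$ on $[0,2]$ that takes an $r$-fold integrator from rest to output $1$ at time $1$, and back to rest at time $2$. To approximate $Ls$, where follower $i$ holds $s_i$, all followers apply
\[
\nu_i^0(t_0+t)=s_i\Delta^{-r}\psi(t/\Delta),\qquad 0\leq t<2\Delta.
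\]
Each takes one sample at $t_0+\Delta$ and subtracts its sample at time $0$.

\smallskip\noindent\emph{Probe.} Follower $i$ holds $a_i\geq0$. An interval of length $(4n+2)\Delta$ is split into $N$ equal slots. In slot $i$, follower $i$ takes $4n+2$ samples with spacing $\Delta'=\Delta/N$, and applies $\nu_i^0=a_i$ from the $(2n+2)$th sample to the last. From each of the last $2n$ samples it subtracts the polynomial extrapolation of the first $2n+2$. It then finds the unique $\tilde M\in\R^{2n}$ for which the $k$th difference equals $\sum_{j=1}^{2n}\tilde M_j(k\Delta')^j/j!$, $k=1,\dots,2n$. It selects the design assigned to $\tilde M/\tilde M_r$, or the first design if $\tilde M_r=0$.

\smallskip
Let $q_1,\dots,q_d$ be nonconstant real polynomials with $q_j(0)=1$, and put $\tilde q_j(\lambda)=(1-q_j(\lambda))/\lambda$. Let $Y^j\in\R^N$ collect the $j$th entries $Y_i^j$ of the vectors $Y_i(0)$. We write $\hat Y^j$ for its estimate, and $\hat Y_i^{<j}=\col(\hat Y_i^1,\dots,\hat Y_i^{j-1})$. A frame consists of three steps.
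\begin{enumerate}
\item Sample at $0,\Delta,\dots,(d-1)\Delta$. Let $o_i^j$ be the $(j-1)$th derivative at $0$ of the polynomial interpolating these samples.
\item For $j=1,\dots,d$, do the following. Set $P_i^j=f_j\hat Y_i^{<j}$, using the design that follower $i$ selected last, with $P^1=0$. Evaluate
\begin{equation}\label{solve}
\hat Y^j=P^j+\tilde q_j(L)(o^j-LP^j)
\end{equation}
by Horner's rule, replacing each of the $\deg q_j$ multiplications by $L$ with the product subroutine. Then run a probe with $a_i=\|\hat Y_i^{<j+1}\|$.
\item On $[T-1,T]$, apply the input that the last selected design assigns to $\hat Y_i=\hat Y_i^{<d+1}$.
\end{enumerate}
Steps 1 and 2 run without pauses, so they end before time $1$ when $\Delta$ is small. Below, $K_i=K(w_i)$. The constants in $O(\cdot)$ may depend on $T$ and the $q_j$, but not on $\Delta$, $N$, $L$, the parameters or the state.

\begin{Lemma}\label{Lframe}
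Under Assumptions \ref{A1}--\ref{A3}, for all sufficiently small $\Delta$, there are rows $f_{ij}$ and matrices $G_i$, each taken from a design valid for $w_i$, such that
\begin{align}
Y^j-\hat Y^j&=q_j(L)\col_i\big(Y_i^j-f_{ij}\hat Y_i^{<j}\big)+O(\Delta)\|Y(0)\|,\label{f1}\\
\col_i\big(\ee^{-K_iT}Y_i(T)\big)&=\col_i\big(Y_i(0)-G_i\hat Y_i\big)+O(\Delta)\|Y(0)\|.\label{f2}
\end{align}
\end{Lemma}
\begin{Proof}
Taylor's formula gives $o^j=LY^j+O(\Delta)\|Y(0)\|$. The function $\psi$ satisfies
\[
\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}\psi(t)\,dt=1,\qquad \int_0^2(2-t)^k\psi(t)\,dt=0\quad(k<r).
\]
Expand the matrix exponential in the variation of constants formula. The pulse of a product then adds $(1+O(\Delta))s_i$ to $e_i$ at its midpoint, and $O(\Delta)s_i$ to the state at its end. A probe adds $O(\Delta)a_i$ to the state.

The number of subroutine calls is fixed and the list of designs is finite. Induction over the calls therefore gives three facts, whichever designs are selected:
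\begin{itemize}
\item the vectors $s$, $a$, $P^j$ and $\hat Y^j$ are $O(\|Y(0)\|)$;
\item between calls, $Y(t)=Y(0)+O(\Delta)\|Y(0)\|$;
\item each product returns $Ls+O(\Delta)\|Y(0)\|$.
\end{itemize}
Together with \eqref{solve} and Step 3, they prove \eqref{f1} and \eqref{f2} for the designs actually selected.

It remains to deal with invalid selections. For a given probe, let $\omega_i=\sum_k|L_{ik}|\sup\|Y_k(t)\|$, the supremum being taken over the probe. The off-diagonal entries of $L$ are nonpositive, so the matrix $[|L_{ik}|]=2\operatorname{diag}(L_{ii})-L$ has norm at most $3\|L\|$. Hence $\|\omega\|=O(\|Y(0)\|)$. The Perron--Frobenius theorem also gives $L_{ii}\geq\min_\Lambda\re\lambda>0$.

During slot $i$, we have $\nu_k=0$ for $k\neq i$. Thus $e_{vi}$ is the sum of a free motion, whose derivative of order $2n+2$ is $O(\omega_i)$, and $L_{ii}a_i$ times the step response of follower $i$. The $k$th difference is therefore
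\[
L_{ii}a_i\Big(\sum_{j=1}^{2n}M_j(w_i)\frac{(k\Delta')^j}{j!}+O(\Delta'^{\,2n+1})\Big)+O(\Delta'^{\,2n+2}\omega_i).
\]
Inverting the fixed matrix $[k^j/j!]$ and using $\Delta'\leq\Delta$, we obtain
\begin{equation}\label{id}
\tilde M=L_{ii}a_i\big(M(w_i)+O(\Delta)\big)+O(\Delta^2\omega_i).
\end{equation}
Recall that $M_r(w_i)=1$. If $a_i>\Delta\omega_i$, then $\tilde M/\tilde M_r=M(w_i)+O(\Delta)$. For small $\Delta$ this error is below $\ell/2$, and the selection is valid by Lemma~\ref{Ldes}.

If $a_i\leq\Delta\omega_i$, the selection may be invalid. However, the selected design is applied only to a vector of norm $a_i$. Replacing it by a valid design from the list changes the corresponding term of \eqref{f1} or \eqref{f2} by $O(\Delta\omega_i)$. Over all followers, the change is $O(\Delta)\|\omega\|=O(\Delta)\|Y(0)\|$.
\end{Proof}

Lemmas \ref{Lpoly}, \ref{Ldes} and \ref{Lframe} yield the upper bound.

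\begin{Theorem}\label{Th1}
Under Assumptions \ref{A1}--\ref{A3}, for any compact $\W$, Problem~\ref{P} is solvable for every $R>\bar h/g$, and $e(t)$ converges exponentially.
\end{Theorem}
\begin{Proof}
Choose $g'<g$ and $\varepsilon>0$ with $(\bar h+d\varepsilon)/g'<R$. By Lemma~\ref{Lpoly}, choose $q_j$ with $\|q_j(L)\|\leq\ee^{-(p_j+\varepsilon)T}$. In one frame, each follower takes
\[
d+\sum_j\deg q_j+d(4n+2)\leq\frac{\bar h+d\varepsilon}{g'}\,T+d(m_0+4n+3)
\]
samples. This is at most $RT$ for large $T$, so c) holds with $k_0=RT$.

Let $Z_k=\col_i(\ee^{-K_iT}Y_i(kT))$, whose norm is equivalent to $\|Y(kT)\|$ for fixed $T$. Consider frame $k$, shifted to $[0,T)$, and put $E_j=\|Y^j-\hat Y^j\|$. By \eqref{v1} and \eqref{f1},
\[
E_j\leq\ee^{-\varepsilon T}\Big(c_T\|Z_k\|+c_0\sum_{m<j}E_m\Big)+O(\Delta)\|Z_k\|.
\]
If $c_0\ee^{-\varepsilon T}\leq1$, this gives $\sum_jE_j\leq(2^dc_T\ee^{-\varepsilon T}+O(\Delta))\|Z_k\|$. Next write
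\[
Y_i(0)-G_i\hat Y_i=(I-G_i)Y_i(0)+G_i(Y_i(0)-\hat Y_i).
\]
Then \eqref{v2} and \eqref{f2} give
\[
\|Z_{k+1}\|\leq\big(c_T\ee^{-\delta T}+2^dc_0c_T\ee^{-\varepsilon T}+O(\Delta)\big)\|Z_k\|.
\]
Since $c_T$ grows polynomially, we can fix $T$ large, and then $\Delta$ small, so that
\begin{equation}\label{half}
\|Z_{k+1}\|\leq\tfrac12\|Z_k\|.
\end{equation}
Neither choice depends on $N$.

Throughout frame $k$, $\|\nu\|+\|e\|\leq c\|Z_k\|$ with $c$ independent of $N$. By detectability and compactness, there are bounded gains $J(w)$ that make $\mathcal A(w)+J(w)\mathcal C$ exponentially stable uniformly on $\W$. Writing \eqref{aug} as
\begin{equation}\label{inj}
\dot\chi_i=\big(\mathcal A(w_i)+J(w_i)\mathcal C\big)\chi_i-J(w_i)e_i+\mathcal B\nu_i,
\end{equation}
we obtain \eqref{exp}, and hence a) and b).
\end{Proof}

The next result gives practical regulation with piecewise constant inputs, as in \cite{LH}, at a sampling rate that does not depend on the accuracy.

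\begin{Proposition}\label{Prop}
In Theorem~\ref{Th1}, for any $\epsilon>0$, the inputs can be made piecewise constant without changing the sampling instants, if b) is replaced by $\limsup_{t\to\infty}\|e(t)\|\leq\epsilon\|v(0)\|$.
\end{Proposition}
\begin{Proof}
The signal $\nu_i^0$ is already piecewise constant. Hold the term $\Gamma\eta_i$ of \eqref{im} on a local grid whose step $\sigma$ divides $T$. Let $\vartheta_k$ be the largest hold error in frame $k$. Below, $C_N$ denotes constants that may depend on $N$ and $\Delta$, but not on $\sigma$.

By superposition, the hold error adds at most $C_N\vartheta_k$ to each sample and state in the frame, and hence to \eqref{id}. Thus a selection is valid unless $a_i\leq\Delta\omega_i+C_N\vartheta_k$. All other operations are Lipschitz for fixed selections. Consequently, \eqref{half} and the bound on $\|\nu\|+\|e\|$ each gain a term $C_N\vartheta_k$. By \eqref{inj},
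\[
\sup\|\chi\|\leq c\|\chi(0)\|+C_N\sup\vartheta_k,\qquad
\limsup\|\chi\|\leq C_N\limsup\vartheta_k,
\]
where the first inequality holds over any finite number of initial frames.

On the other hand, $\vartheta_k\leq\sigma\sup\|\dot\eta\|$. For small $\sigma$, this gives $\vartheta_k\leq C_N\sigma(\sup\|\chi\|+\|v(0)\|)$, with the suprema taken over frame $k$. Substituting and decreasing $\sigma$, we obtain $\sup\|\chi\|\leq2c\|\chi(0)\|+\|v(0)\|$ and $\limsup\|e\|\leq\epsilon\|v(0)\|$.
\end{Proof}

We now turn to the lower bound, which places no restriction on the form of the control law.

\begin{Theorem}\label{Th2}
Under Assumptions \ref{A1} and \ref{A2}, let $\mathcal L$ be $\mathcal U$ or $\mathcal D$, with $g$ given by \eqref{gval}. Then, for any compact $\W$,
\[
p_1/g\leq R^*\leq\bar h/g .
\]
In particular, if each $A(w)$, $w\in\W$, has at most one unstable pole, then $R^*=p_1/g$.
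\end{Theorem}
\begin{Proof}
By Theorem~\ref{Th1}, it suffices to show that a) and c) imply $R\geq p_1/g$ when $p_1>0$. Let $v=0$, $b_i=1$, and $A(w_i)=A$ for all $i$, where $A$ has an eigenvalue with real part $p_1$. Fix $t$ large enough that $N=\lfloor Rt+k_0\rfloor+1\geq2$.

\emph{The schedule at rest.} If $x(0)=0$, then $x\equiv0$ by a). Thus, as long as follower $i$ has seen only zeros, its input vanishes almost everywhere and it samples at instants $s_1^i,s_2^i,\dots$ that do not depend on the graph. Missing instants are set to $\infty$. By c), $s_N^i\geq t$ for every $i$.

Relabel the followers so that, for $j=1,\dots,N$ in turn, follower $j$ has the latest $j$th instant among those not yet chosen. Then
\begin{equation}\label{greedy}
s_j^{j+1}\leq s_j^j,\qquad j<N.
\end{equation}

\emph{The graph.} Put $\zeta=\ee^{-g}$. For $\mathcal D$, let $H$ have ones on the diagonal, $-\rho$ on the subdiagonal, and zeros elsewhere. For $\mathcal U$, put $c=(\beta-\alpha)/4$. Let $H$ be tridiagonal, with off-diagonal entries $-c$ and diagonal entries $\alpha+2c$, except that $h_{NN}=\alpha+2c-c\zeta$. By Gershgorin's theorem, its spectrum lies in $[\alpha,\beta]$. Moreover, $c(\zeta+\zeta^{-1})=\alpha+2c$ by \eqref{gval}.

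In both cases $H$ has positive row sums, so it comes from a graph and belongs to the family. In both cases, all entries of $H\col(1,\zeta,\dots,\zeta^{N-1})$ vanish except the first.

\emph{The spread of information.} Let $x_j(0)=\zeta^{j-1}\xi$, where $\|\xi\|=1$ and $\|\ee^{At}\xi\|\geq\ee^{p_1t}$. Let $\tau_j\leq\infty$ be the time of the first nonzero sample of follower $j$. If finite, it is one of the instants $s_k^j$. Also,
\[
x_j(s)=\zeta^{j-1}\ee^{As}\xi\qquad\text{for }s\leq\tau_j.
\]
For $j\geq2$, $e_{vj}$ vanishes as long as this formula holds for $j$ and its neighbors on the path. Hence, if $j\geq2$ and $\tau_j<\infty$, then some neighbor $k$ of $j$ has $\tau_k<\tau_j$.

Fix such a $j$, and apply this fact to an index that minimizes $\tau$ over $\{j,\dots,N\}$. Its earlier neighbor lies outside this set, so it is $j-1$. It follows that $\tau_{j-1}<\tau_j$.

We claim that $\tau_j\geq s_j^j$ for all $j$. This is clear for $j=1$. If it holds for $j$ and $\tau_{j+1}$ is finite, then $\tau_{j+1}>\tau_j\geq s_j^{j+1}$ by \eqref{greedy}, and so $\tau_{j+1}\geq s_{j+1}^{j+1}$. This proves the claim, and in particular $\tau_N\geq t$.

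Therefore $\|x_N(t)\|\geq\zeta^{N-1}\ee^{p_1t}$, while $\|x(0)\|\leq(1-\zeta^2)^{-1/2}$. By a),
\[
\gamma\geq\sqrt{1-\zeta^2}\;\ee^{(p_1-gR)t-gk_0}.
\]
Letting $t\to\infty$ gives $R\geq p_1/g$.
\end{Proof}

\begin{Remark}
The lower bound does not use b). By Proposition~\ref{Prop}, Theorem~\ref{Th2} thus also holds for practical regulation with piecewise constant inputs. Taking $\zeta=1$ in the proof gives a further consequence for the unit weights used in \cite{LH}. If $p_1>0$, $N>k_0+1$, and a control law satisfies a) and c) on every directed chain of $N$ followers, then
\[
\gamma\geq N^{-1/2}\,\ee^{p_1(N-1-k_0)/R}.
\]
At a fixed sampling rate, the worst transient is therefore exponential in the length of the chain.
\end{Remark}

Finally, call a control law \emph{linear} if
\begin{equation}\label{lin}
u_i(t)=\sum_{t_k\leq t}\varphi_k(t)\,e_{vi}(t_k),
\end{equation}
where the instants $t_k$ and the locally bounded functions $\varphi_k$ are fixed and are the same for all $i$ and $N$. This includes identical linear time-varying compensators of any order, started from rest, with any hold device.

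\begin{Theorem}\label{Th3}
Under Assumptions \ref{A1}--\ref{A3}, let $w_0\in\W$.
\begin{description}
\item[(i)] If a linear control law satisfies a) and c), then $R\geq h(w_0)/g$.
\item[(ii)] Let $1/\tau>h(w_0)/g$, and suppose that $\mu\mapsto\ee^{\mu\tau}$ is injective on the spectrum of $\mathcal A(w_0)$. Then a linear control law with sampling period $\tau$ solves Problem~\ref{P} with $R=1/\tau$, after $\W$ is replaced by a sufficiently small neighborhood of $w_0$.
\end{description}
The injectivity condition excludes only a discrete set of periods.
\end{Theorem}
\begin{Proof}
(i) We may assume that $h(w_0)>0$ and $g<\infty$. Let $v=0$, $w_i=w_0$ and $A=A(w_0)$. Along an eigenvector of $L$ with eigenvalue $\lambda$, the complexified closed loop is
\[
\dot\xi=A\xi+B\sum_{t_k\leq t}\varphi_k(t)s_k,\qquad s_k=\lambda C\xi(t_k).
\]
Fix $t$, let $m$ be the number of samples in $[0,t)$, and write $\xi(t)=\Psi(\lambda)\xi(0)$. With $s=\col(s_1,\dots,s_m)$, we have
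\[
s=\lambda(Q_0\xi(0)+Q_1s),\qquad \xi(t)=\ee^{At}\xi(0)+Q_2s.
\]
Here the $Q_j$ are real and independent of $\lambda$, and $Q_1$ is strictly lower triangular. Let the columns of $V$ be an orthonormal basis of the unstable subspace of $A$. Since $\det(I-\lambda Q_1)=1$, the Schur complement formula gives
\[
\Theta(\lambda):=\det\big(V^T\Psi(\lambda)V\big)=\det\begin{bmatrix}I-\lambda Q_1&-\lambda Q_0V\\ V^TQ_2&V^T\ee^{At}V\end{bmatrix}.
\]
Only $m$ rows depend on $\lambda$. Hence $\Theta$ is a real polynomial of degree at most $m$, and $\Theta(0)=\ee^{h(w_0)t}$. By a) and continuity, $\|\Psi\|\leq\gamma$ on $\Lambda$, where necessarily $\gamma\geq1$. By \eqref{g},
\[
\gamma^n\geq\max_\Lambda|\Theta|\geq\ee^{h(w_0)t-gm}.
\]
Now use $m\leq Rt+k_0$ and let $t\to\infty$.

(ii) Use \eqref{im} and frames of length $T$, a multiple of $\tau$. First let all $w_i=w_0$, and write $\mathcal A=\mathcal A(w_0)$. In each frame, take the first $d$ samples with $\nu=0$. By the injectivity condition, $\mathcal A$ is a polynomial in $\ee^{\mathcal A\tau}$. These samples therefore determine $\sum_kL_{ik}\chi_k(0)$ modulo the unobservable subspace. In particular, follower $i$ knows the contribution of the free motion to all its later samples.

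Fix a reachable $\chi^*$ with $\mathcal C\chi^*=1$. Suppose each follower steers its forced response to $s_i\chi^*$ during one period. Then its next sample, less the known free part, equals $(Ls)_i$. The frame thus allows $T/\tau-d$ exact multiplications by $L$.

Choose a real Jordan basis $\{z_a\}$ of the invariant subspace of $\mathcal A$ for the closed right half plane. Let $\varrho_a\geq0$ be the corresponding real parts, so that $\sum_a\varrho_a=h(w_0)$. Let $\Pi$ be the stable spectral projection, and write
\[
\chi_i(0)=\Pi\chi_i(0)+\sum_ac_i^az_a.
\]
The unobservable subspace is stable, so follower $i$ knows $(Lc^a)_i$. Choose $g'<g$ and $\varepsilon>0$ with $(h(w_0)+d\varepsilon)/g'<1/\tau$. By Lemma~\ref{Lpoly}, choose $q_a$ with $\|q_a(L)\|\leq\ee^{-(\varrho_a+\varepsilon)T}$. For large $T$, we have $\sum_a\deg q_a\leq T/\tau-d$, so the followers can compute all the vectors $\hat c^a=(I-q_a(L))c^a$.

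In the last period, follower $i$ steers its forced response to $-\sum_a\hat c_i^a\ee^{\mathcal AT}z_a$, which is reachable by stabilizability. Then
\[
\chi(T)=(I\otimes\ee^{\mathcal AT}\Pi)\chi(0)+\sum_a\big(q_a(L)c^a\big)\otimes\ee^{\mathcal AT}z_a .
\]
Since $\|\ee^{\mathcal AT}z_a\|\leq c(1+T)^d\ee^{\varrho_aT}$, we can fix $T$ so that $\|\chi(T)\|\leq\frac14\|\chi(0)\|$ for all $L\in\mathcal L$.

Now apply this fixed law, which has the form \eqref{lin}, with $w_i$ near $w_0$. For $t\leq T$, the map $\chi(0)\mapsto\chi(t)$ is formed by a fixed number of sums and products. Their factors are $L$ and block diagonal matrices whose $i$th blocks are continuous in $(w_i,t)$. This map is therefore uniformly bounded. Its norm at $t=T$ is at most $\frac12$ on a neighborhood of $w_0$ that does not depend on $N$ or $L$. This gives \eqref{exp}.
\end{Proof}

\begin{Remark}
Our control laws are built to attain the bounds, and they pay for this in other ways. They need a common clock, and their transients and inputs can be large. In Theorem~\ref{Th1}, the followers also need distinct labels, the shortest sampling interval is $\Delta/N$, and we claim no bound on the sensitivity to measurement noise that is uniform in $N$. The law of Theorem~\ref{Th3}(ii) needs neither labels nor short intervals, but is proved only for small uncertainty in $A(w)$.
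\end{Remark}

\section{Examples}

In this section, we evaluate the bounds in three cases.

First, consider the inverted pendulum models $\ddot y_i=w_iy_i+b_iu_i+E_0v$ with $w_i\in[1,100]$ and a harmonic exosystem. Each follower has one unstable pole, and $p_1=10$. For $\mathcal U$ with $\beta/\alpha=100$, Theorem~\ref{Th2} gives
\[
R^*=10/\ln(11/9)\approx49.8.
\]
For $\mathcal D$ with $\rho=99/101$, the real parts of the spectrum span the same ratio of $100$, but
\[
R^*=10/\ln(101/99)\approx500.0.
\]
The directed family thus needs ten times as many samples. Neither value would decrease if $w_i=100$ were known exactly.

Second, consider the example in Section~5 of \cite{LH}. Over the whole uncertainty set, the characteristic polynomial $s^3+\alpha_2s^2+\alpha_1s+\alpha_0$ of a follower has $\alpha_2\geq16$, $\alpha_1\geq87$ and $156\leq\alpha_0\leq232$. It is therefore Hurwitz, and $\bar h=0$. By Proposition~\ref{Prop}, any positive average sampling rate can replace continuous monitoring, for any accuracy.

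Third, let the followers be known and have the unstable poles $2$ and $1$, and take $\mathcal U$ with $\beta/\alpha=100$. By Theorem~\ref{Th3}, the supremum of the sampling periods of linear control laws is $\frac13\ln(11/9)\approx0.0669$, which corresponds to a rate of about $14.95$. Over all control laws, Theorem~\ref{Th2} places $R^*$ between about $9.97$ and $14.95$.

\section{Conclusion}

In this paper, we have bounded the sampling rate needed for cooperative robust output regulation with a transient gain independent of the network size. Under Assumptions \ref{A1}--\ref{A3}, every rate above $\bar h/g$ suffices for any compact uncertainty set. On the families $\mathcal U$ and $\mathcal D$, no deterministic causal control law works below $p_1/g$, and this is the critical rate when each follower has at most one unstable pole. For identical linear laws, the critical rate is $h(w_0)/g$ in the limit of small uncertainty in the dynamics. It remains open whether nonlinear laws can beat this last value on $\mathcal U$ or $\mathcal D$ when there are several unstable poles.

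\end{document}
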